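# A Vector Variational Principle for Gâteaux Differentiable Maps on $\mathbb R^n$; Scalar Stationarity with $n$ Points, and No Fewer in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be an everywhere Gâteaux differentiable map from $\mathbb R^n$ to a Banach space ordered by a closed convex pointed cone with nonempty interior. No semicontinuity is assumed. We prove that near every $\varepsilon$-weakly efficient point there are $n$ points, none worse than it, whose scalarized gradients have a small convex combination. The number $n$ is optimal: for $n\ge2$ we construct a bounded, everywhere Gâteaux differentiable real function having at each point at least $n-1$ partial derivatives greater than one. In infinite dimension no fixed number of points suffices.

*Keywords:* Vector optimization, ε-efficiency, stationary sequences, Ekeland variational principle, Gâteaux derivative, lower semicontinuity, Carathéodory number

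## 1. Introduction

A function may be Gâteaux differentiable everywhere without being lower semicontinuous. For instance, put $f(x_1,x_2)=x_1^4x_2/(x_1^8+x_2^2)$ and $f(0,0)=0$. Then $f'(0,0)=0$, although $f(t,-t^4)=-1/2$ for all $t\ne0$. Ekeland's principle [7] does not apply to such a function. Still, each of its minimizers is stationary, and it makes sense to ask whether its approximate minimizers are close to approximately stationary points.

For vector problems the optimal value is replaced by the weakly infimal set $\mathrm{INF}_w(F)$. Bolintinéanu's principle [2, Theorem 3.1] gives the following (the terms are defined in Section 2).

**Theorem 1.1.** *Let $F:\mathbb R^n\to Y$ be Gâteaux differentiable and positively lower semicontinuous. If $\mathrm d(F(a_\nu),\mathrm{INF}_w(F))\to0$, there are points $b_\nu$ and normalized positive functionals $\lambda_\nu$ such that $\|a_\nu-b_\nu\|\to0$ and $(\lambda_\nu\circ F)'(b_\nu)\to0$.*

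Corollary 3.2 of [2] states this conclusion without repeating the semicontinuity hypothesis. When the value $+\infty$ is allowed, the hypothesis is clearly needed: take $f(x)=x$ on $]0,1[$ and $+\infty$ elsewhere. For maps which are finite and differentiable at every point the question is harder, since they are continuous along every line.

We determine what remains of Theorem 1.1 for these maps. One must average gradients taken at several points, and the number of points needed is the dimension of the decision space. Write $\sigma_F(b_1,\dots,b_k)$ for the infimum of the norms of convex combinations of scalarized gradients at $b_1,\dots,b_k$.

**Theorem 1.2.** *Let $X$ and $Y$ be nonzero real Banach spaces, $Y$ being ordered by a closed convex pointed cone $C$ with nonempty interior. For an integer $k\ge1$ the following are equivalent.*

(a) $\dim X\le k$.

(b) *For every everywhere Gâteaux differentiable $F:X\to Y$ and every sequence $(a_\nu)$ with $\mathrm d(F(a_\nu),\mathrm{INF}_w(F))\to0$, there are $k$ sequences $(b^1_\nu),\dots,(b^k_\nu)$ such that*
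$$\text{(i) }\|b_\nu^j-a_\nu\|\to0,\qquad \text{(ii) }F(b^j_\nu)\le_C F(a_\nu),\qquad \text{(iii) }\sigma_F(b^1_\nu,\dots,b^k_\nu)\to0 .$$

*Moreover, if $\dim X>k$, there is a bounded, everywhere Gâteaux differentiable $F:X\to Y$ with $\mathrm{INF}_w(F)\neq\emptyset$ and $\sigma_F\ge1$ on $X^k$.*

The main work lies in the last assertion, which rests on a scalar construction.

**Theorem 1.3.** *For every $n\ge2$ there is a bounded, everywhere Gâteaux differentiable function $f:\mathbb R^n\to\mathbb R$ such that, at each point, at least $n-1$ of the $n$ partial derivatives of $f$ are greater than $1$.*

Thus the approximate Fermat rule fails already in the plane. In $\mathbb R^n$, any $n-1$ points even share a coordinate direction along which $f$ has slope greater than one.

Earlier work has weakened the semicontinuity hypothesis in variational principles while keeping some form of it; see [9] for vector maps and [11] for scalar ones. In the opposite direction, Buczolich [3] and Deville and Matheron [6] constructed Fréchet differentiable functions with a critical point and with gradient of norm at least one almost everywhere. Deville and Hájek [5] obtained Lipschitz maps on $\ell_1$ whose Gâteaux derivatives at distinct points are uniformly separated. These examples are continuous, so Ekeland's principle applies to them. We do not know of an earlier example as in Theorem 1.3, even for $n=2$.

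Section 3 proves a quantitative form of (a)⇒(b). Section 4 proves Theorem 1.3 and the converse implication. It also shows that every continuous vector map on $\mathbb R^n$, $n\geq 2$, is a uniform limit of Gâteaux differentiable maps with no almost stationary family of $n-1$ points.

## 2. Preliminaries

### 2.1. The policy space and the infimal set

The spaces $X,Y$ and the cone $C$ are always as in Theorem 1.2, and $B$ denotes a closed unit ball. We write $y\le_Cz$ if $z-y\in C$, and $y<_Cz$ if $z-y\in\operatorname{int}C$. Fix $e\in Y$ with $e+B\subset C$, and put
$$\Lambda=\{\lambda\in Y^*\mid \lambda\ge0\text{ on }C,\ \langle\lambda,e\rangle=1\}.$$
This set is nonempty and convex, and $y\in C$ if and only if $\langle\lambda,y\rangle\ge0$ for all $\lambda\in\Lambda$. We also have
$$\|e\|^{-1}\le\|\lambda\|\le1,\qquad\lambda\in\Lambda.\tag{1}$$

A map $F:X\to Y$ is *Gâteaux differentiable* if for every $x$ there is a bounded linear operator $F'(x)$ such that $(F(x+tv)-F(x))/t\to F'(x)v$ in norm as $t\to0$, for each $v\in X$. Such a map is continuous on every line. Sums of such maps, their products with smooth real functions, and their compositions with continuous affine maps obey the usual rules of calculus.

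Put $F_\lambda=\lambda\circ F$. Following [2], we say that $F$ is *positively lower semicontinuous* on a set if the restriction of each $F_\lambda$, $\lambda\in\Lambda$, to that set is lower semicontinuous. The *weakly infimal set* is
$$\mathrm{INF}_w(F)=\{y\in\overline{F(X)}\mid\text{no }x\in X\text{ satisfies }F(x)<_Cy\}.$$
We call $(a_\nu)$ *asymptotically weakly Pareto optimizing* (a.w.p.) if $\mathrm d(F(a_\nu),\mathrm{INF}_w(F))\to0$. Sequences whose values tend to $-\infty_C$, which are also admitted in [2], are not considered here.

### 2.2. Joint scalar stationarity

**Definition 2.1.** For a Gâteaux differentiable map $F$ and points $b_1,\dots,b_k\in X$, put
$$\sigma_F(b_1,\dots,b_k)=\inf\Big\{\Big\|\sum_{j=1}^kt_jF_{\lambda_j}'(b_j)\Big\|\ \Big|\ \lambda_j\in\Lambda,\ t_j\ge0,\ \sum_{j=1}^kt_j=1\Big\}.$$
The sequences $(b^1_\nu),\dots,(b^k_\nu)$ are *jointly weakly scalarly stationary* (jointly w.s.s.) if $\sigma_F(b^1_\nu,\dots,b^k_\nu)\to0$.

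**Remark 2.2.** By (1), for $k=1$ these are the w.s.s. sequences of [2], where multipliers have norm one. The use of convex combinations of gradients at nearby points goes back to Goldstein's work on Lipschitz functions [10].

### 2.3. Convex combinations of $k$ points

For a set $R$ in the Euclidean space $\mathbb R^n$, let $\operatorname{conv}_kR$ be the set of convex combinations of at most $k$ points of $R$. Let $P_L$ be the orthogonal projection onto a subspace $L$.

The next lemma follows the ideas behind the refinements of Carathéodory's theorem for compact sets due to Hanner and Rådström [12] and to Bárány and Karasev [1]. We need a quantitative version for arbitrary sets, because our sets of gradients may be unbounded.

**Lemma 2.3.** *Let $\emptyset\ne R\subset\mathbb R^n$, $1\le k\le n$ and $\mu=\mathrm d(0,\operatorname{conv}_kR)$. There is a linear subspace $L$ of dimension $n-k+1$ such that $\|P_Lr\|\ge\mu$ for all $r\in R$.*

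*Proof.* We may assume $\mu>0$. Choose sets $A_\nu\subset R$ of at most $k$ points such that the point $\xi_\nu$ of $\operatorname{conv}A_\nu$ nearest to the origin satisfies $\|\xi_\nu\|\to\mu$. After discarding points, we have
$$\xi_\nu=\sum_{a\in A_\nu}t_aa,\qquad t_a>0,\qquad \sum_{a\in A_\nu} t_a=1.$$
Then $\xi_\nu$ is orthogonal to $H_\nu=\operatorname{span}(A_\nu-A_\nu)$. By Carathéodory's theorem we may also take $A_\nu$ affinely independent.

Passing to a subsequence, suppose that $\xi_\nu\to\xi$ and that the orthogonal projections $P_\nu$ onto $H_\nu^\perp$ converge to an orthogonal projection $P$. Its range contains $\xi$ and has dimension at least $n-k+1$. Let $L$ be a subspace of this range, of dimension $n-k+1$, which contains $\xi$.

Fix $r\in R$. If $\langle r,\xi\rangle\ge\mu^2$, then $\|P_Lr\|\ge\mu$. Suppose now that $\langle r,\xi\rangle<\mu^2$. Then the segment $[\xi,r]$ meets the open ball $U=\{z\mid\|z\|<\mu\}$. Hence the open set
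$$V=\{z\mid[z,r]\cap U\ne\emptyset\}$$
contains $\xi$, and it also contains $U$. By the definition of $\mu$,
$$V\text{ contains no convex combination of }r\text{ and at most }k-1\text{ points of }R.\tag{2}$$
In particular $A_\nu$ has exactly $k$ points for large $\nu$, so $P=P_L$.

Assume that $\|Pr\|<\mu$. Then $[\xi,Pr]\subset V$, and therefore $[\xi_\nu,P_\nu r]\subset V$ for some large $\nu$. Since $P_\nu r-r\in H_\nu$, we can write $P_\nu r-r=\sum_{a\in A_\nu}\beta_aa$ with $\sum\beta_a=0$. For $0\le s\le1$,
$$(1-s)\xi_\nu+sP_\nu r=sr+\sum_{a\in A_\nu}\big((1-s)t_a+s\beta_a\big)a .$$
The coefficients in the last sum are positive at $s=0$ and add up to $1-s$. At the first $s\in\,]0,1]$ for which one of them vanishes, we contradict (2). □

## 3. An a.w.p. sequence is close to $n$ jointly w.s.s. ones

The following principle includes a scale of hypotheses. The case $d=1$ requires no semicontinuity, and the case $d=n$ gives back Theorem 1.1.

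**Theorem 3.1.** *Let $X=\mathbb R^n$ be Euclidean and let $F:X\to Y$ be Gâteaux differentiable. Let $\varepsilon,\gamma>0$ and $a\in X$ satisfy $\mathrm d(F(a),\mathrm{INF}_w(F))<\varepsilon$. Then, with $k=n$, there are $b_1,\dots,b_k\in X$ such that*

(i) $\|b_j-a\|<\gamma$ *for all* $j$,

(ii) $F(b_j)\le_CF(a)$ *for all* $j$,

(iii) $\sigma_F(b_1,\dots,b_k)<\varepsilon/\gamma$.

*If $1\le d\le n$ and $F$ is positively lower semicontinuous on every $d$-dimensional affine subspace through $a$, one can take $k=n-d+1$.*

*If $X$ is instead any reflexive Banach space, then* (i)–(iii) *hold for some finite $k$, again without semicontinuity.*

*Proof.* Choose $y\in\mathrm{INF}_w(F)$ and $\delta>0$ with $\|F(a)-y\|<\delta\gamma<\varepsilon$. Put
$$D=\{x\in X\mid F(x)+\delta\|x-a\|e\le_CF(a)\},\qquad R=\{F'_\lambda(x)\mid x\in D,\ \lambda\in\Lambda\}.$$
We have $a\in D$, and every point of $D$ satisfies (ii). Every point of $D$ also satisfies (i). Indeed, if $x\in D$ and $\|x-a\|\ge\gamma$, then $e+B\subset C$ gives $F(x)\le_CF(a)-\delta\gamma e<_Cy$, which is impossible.

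Let $L$ be a finite-dimensional subspace such that $F$ is positively lower semicontinuous on $a+L$. We claim that
$$\inf_{r\in R}\|r|_L\|\le\delta.\tag{3}$$
The set $D\cap(a+L)$ is nonempty, bounded and closed. Fix $\lambda_0\in\Lambda$ and let $b$ minimize $F_{\lambda_0}$ on this set. Suppose that (3) fails. Separating the convex set $\{F_\lambda'(b)|_L\mid\lambda\in\Lambda\}$ from a ball gives $\delta'>\delta$ and a unit vector $u\in L$ such that $F'_\lambda(b)u\le-\delta'$ for all $\lambda\in\Lambda$. By (1) and the differentiability of $F$, for small $h>0$ we have
$$F_\lambda(b+hu)\le F_\lambda(b)-\delta h\qquad\text{for all }\lambda\in\Lambda .$$
Thus $b+hu\in D\cap(a+L)$ and $F_{\lambda_0}(b+hu)<F_{\lambda_0}(b)$. This contradiction proves (3).

Now let $X=\mathbb R^n$ and $k=n-d+1$. Apply (3) to the $d$-dimensional subspace given by Lemma 2.3. We obtain $\mathrm d(0,\operatorname{conv}_kR)\le\delta<\varepsilon/\gamma$, which gives (iii). Since $F$ is continuous on lines, the choice $d=1$ is always allowed.

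Finally, let $X$ be reflexive and $\mu=\mathrm d(0,\operatorname{conv}R)$. If $\mu>0$, separation gives a unit vector $v\in X^{**}=X$ with $\langle r,v\rangle\ge\mu$ for all $r\in R$. Applying (3) to $L=\mathbb Rv$ gives $\mu\le\delta$. Hence some finite convex combination of elements of $R$ has norm less than $\varepsilon/\gamma$. □

**Corollary 3.2.** *In* Theorem 1.2, (a) *implies* (b).

*Proof.* Statement (b) does not depend on the choice of an equivalent norm, so we may take $X$ Euclidean. Apply Theorem 3.1 at $a_\nu$ with $\varepsilon_\nu=\mathrm d(F(a_\nu),\mathrm{INF}_w(F))+1/\nu$ and $\gamma_\nu=\sqrt{\varepsilon_\nu}$. If $\dim X<k$, repeat one of the points. □

For $Y=\mathbb R$ with its usual order, property (ii) shows that all the sequences obtained are minimizing.

## 4. Fewer than $n$ sequences are not enough

We first construct a bounded function having at least one large partial derivative at every point. We then add rapidly oscillating copies of such functions, gaining one large partial derivative at each step. At the singular points created in a step, all the partial derivatives will be large. The later steps can therefore leave these points untouched.

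### 4.1. A function in the plane

The function below is the difference between $t$ and a smoothed staircase. Each step of the staircase appears in a curved cusp, widens with bounded speed, and finally disappears in another cusp. Hiding a discontinuity from all lines by means of a curved cusp is a classical device; see the survey [4].

**Lemma 4.1.** *There is a Gâteaux differentiable function $g:\mathbb R^2\to[-1,1]$ of the variables $(s,t)$ such that*

(i) *$g$ is $C^\infty$ on $\{t\notin\mathbb Z\}$,*

(ii) *$\partial_sg=0$ and $\partial_tg=1$ on $\{t\in\mathbb Z\}$,*

(iii) *$\partial_tg+|\partial_sg|\ge1$ everywhere.*

*Proof.* For $0\le t\le1$ put
$$c(t)=t^2(1-t)^2,\qquad r(t)=\frac{t^3}{2t^3+2(1-t)^3},\qquad w(t)=\frac{t^3(1-t)^3}{4}.$$
We have $r(t)+r(1-t)=1/2$ and $t^3/2\le r(t)\le2t^3$. Hence
$$0<r-w<r+w<1/2\qquad\text{on }]0,1[.\tag{4}$$
Let $\psi:\mathbb R\to[0,1]$ be a nondecreasing $C^\infty$ function, equal to $0$ on $]-\infty,-1]$ and to $1$ on $[1,+\infty[$. For $0<t<1$ define
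$$N(s,t)=\psi(z),\qquad z=\frac{r(t)-\mathrm d(s-c(t),\mathbb Z)}{w(t)} .$$
By (4), $N$ is constant near each point where the distance in this formula equals $0$ or $1/2$. Thus $N$ is $C^\infty$. Its gradient vanishes unless $|z|<1$, and in that case
$$|\partial_sN|=\frac{\psi'(z)}{w},\qquad|\partial_tN|\le\frac{\psi'(z)}{w}\big(|r'|+|c'|+|w'|\big).$$
Therefore
$$|\partial_tN|\le K|\partial_sN|,\qquad K=\max_{[0,1]}\big(|r'|+|c'|+|w'|\big).\tag{5}$$

Put $g_0(s,0)=0$ and $g_0(s,t)=t-N(s,t)$ for $0<t<1$. Extend $g_0$ with period $1$ in $t$. Then $|g_0|\le1$. We now examine $g_0$ near the line $t=0$.

If $0<t<1/2$ and $g_0(s,t)\ne t$, then $N(s,t)\ne0$, so
$$\mathrm d(s-c(t),\mathbb Z)<r(t)+w(t).$$
If $-1/2<t<0$ and $g_0(s,t)\ne t$, then $N(s,t+1)\ne1$. The symmetries of $c,r,w$ then give
$$\mathrm d\big(s-c(|t|),\tfrac12+\mathbb Z\big)<r(|t|)+w(|t|).$$
Consequently, for $0<|t|<1/2$,
$$g_0(s,t)\ne t\ \Longrightarrow\ \mathrm d\big(s-c(|t|),\tfrac12\mathbb Z\big)\le3|t|^3.\tag{6}$$

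Consider a line through a point $(s_0,0)$. If it is the line $t=0$, then $g_0=t$ on it. Otherwise it has an equation $s=s_0+\alpha t$, and for small $t\neq 0$ we have
$$\mathrm d\big(s_0+\alpha t-c(|t|),\tfrac12\mathbb Z\big)\ge t^2/2 .$$
Indeed, this distance has a positive limit if $s_0\notin\frac12\mathbb Z$. If $s_0\in\frac12\mathbb Z$, it is equivalent to $|\alpha t|$ when $\alpha\ne0$, and to $t^2$ when $\alpha=0$. By (6), $g_0=t$ on a neighborhood of $(s_0,0)$ in the line.

Thus $g_0$ is Gâteaux differentiable at $(s_0,0)$, with gradient $(0,1)$. In view of (5), the function $g(s,t)=g_0(Ks,t)$ has all the required properties. □

**Lemma 4.2.** *Let $I\subset\{1,\dots,n\}$ have $m\ge2$ elements, and put $H_I=\{x\in\mathbb R^n\mid\sum_{i\in I}x_i\in\mathbb Z\}$. There is a bounded Gâteaux differentiable function $G_I:\mathbb R^n\to\mathbb R$, depending only on the variables $x_i$, $i\in I$, such that*

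(i) *$G_I$ is $C^\infty$ outside $H_I$,*

(ii) *$\partial_iG_I\ge1$ on $H_I$ for every $i\in I$,*

(iii) *$\max_{i\in I}\partial_iG_I\ge1$ everywhere.*

*Proof.* Fix $i_0\in I$, let $J=I\setminus\{i_0\}$, and put
$$G_I(x)=\sum_{j\in J}g\Big(2m(x_j-x_{i_0}),\ \sum_{i\in I}x_i\Big).$$
Property (i) is clear. At a given point, let $\alpha_j$ and $\beta_j$ be the values of $\partial_sg$ and $\partial_tg$ at the argument of the $j$-th term. Put $\alpha_{i_0}=-\sum_{j\in J}\alpha_j$. Then
$$\partial_iG_I=\sum_{j\in J}\beta_j+2m\,\alpha_i,\qquad i\in I .$$
On $H_I$ this equals $m-1$, which proves (ii).

Since $\sum_{i\in I}\alpha_i=0$, the positive $\alpha_i$ add up to $\frac12\sum_{i\in I}|\alpha_i|$. Hence $2m\max_{i\in I}\alpha_i\ge\sum_{j\in J}|\alpha_j|$, and
$$\max_{i\in I}\partial_iG_I\ge\sum_{j\in J}(\beta_j+|\alpha_j|)\ge m-1 .\qquad\square$$

### 4.2. Gaining one partial derivative

**Proposition 4.3.** *Let $\Omega\subset\mathbb R^n$ be open and $2\le m\le n$. Let $p_1,\dots,p_n$ and $\rho>0$ be continuous functions on $\Omega$. Assume that at each point at most $m$ of the $p_i$ are nonpositive. Then there are a Gâteaux differentiable function $h:\Omega\to\mathbb R$ and a relatively closed null set $Z\subset\Omega$ such that*

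(i) *$|h|\le\rho$, and $h$ is $C^\infty$ on $\Omega\setminus Z$,*

(ii) *$p_i+\partial_ih>0$ on $Z$ for every $i$,*

(iii) *at each point at most $m-1$ of the numbers $p_i+\partial_ih$ are nonpositive.*

*Proof.* *Step 1: a tiling of $\Omega$.* Introduce the linear coordinates
$$y_l=x_l+\sum_{i=1}^nx_i,\qquad l=1,\dots,n .$$
They satisfy $\partial_iy_l\ge1$ for all $i,l$. In this proof, cubes are closed cubes in the coordinates $y$, while $\partial_i$ always means $\partial/\partial x_i$. We write $2Q$ for the concentric double of a cube $Q$.

The open sets
$$U_I=\{x\in\Omega\mid p_i(x)>0\text{ for all }i\notin I\},\qquad|I|=m,$$
cover $\Omega$. Call a dyadic cube $Q$ of side at most $1$ *admissible* if $2Q$ lies in some $U_I$. Let $Q_1,Q_2,\dots$ be the maximal admissible cubes, and choose $I_j$ with $2Q_j\subset U_{I_j}$. The cubes $Q_j$ cover $\Omega$ and have disjoint interiors.

The family $(2Q_j)$ is locally finite in $\Omega$. Indeed, near a given point every sufficiently small dyadic cube has an admissible parent. So the sides of the cubes $Q_j$ whose doubles meet a small neighborhood of that point are bounded away from zero, and there are only finitely many such cubes.

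*Step 2: steep walls along the faces.* Choose $\theta_j\in C^\infty_c(\operatorname{int}2Q_j)$ with $0\le\theta_j\le1$ and $\theta_j=1$ near $Q_j$. For $\kappa>0$ put
$$W_j=\kappa\,\theta_j\sum_{(l,c)}\arctan\frac{y_l-c}{\kappa^2},$$
where the sum runs over the $2n$ hyperplanes $\{y_l=c\}$ containing the faces of $Q_j$. Since $\partial_iy_l\ge1$, for every $i$ we have
$$|W_j|\le n\pi\kappa,\qquad\partial_iW_j\ge-n\pi\kappa|\partial_i\theta_j|\ \text{ everywhere},\qquad\partial_iW_j\ge1/\kappa\ \text{ on }\operatorname{bd}Q_j .$$

Let $\eta_l\in\,]0,1]$ be a lower bound on $Q_l$ for $\rho$ and for all $p_i$, $i\notin I_l$. Only finitely many $Q_l$ meet $2Q_j$. We can therefore choose $\kappa=\kappa_j$ so small that

- $|W_j|\le2^{-j-1}\eta_l$ and $\partial_iW_j\ge-2^{-j-1}\eta_l$ on $Q_l$, for all $i$ and $l$;
- $\partial_iW_j\ge1+|p_i|$ on $\operatorname{bd}Q_j$, for all $i$.

The function $W=\sum_jW_j$ is $C^\infty$ on $\Omega$, and $|W|\le\rho/2$. The continuous functions $q_i=p_i+\partial_iW$ satisfy, for every $j$,
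$$q_i>0\ \text{ on }Q_j\ \text{ if }i\notin I_j,\qquad q_i>0\ \text{ on }\operatorname{bd}Q_j\ \text{ for all }i.\tag{7}$$

*Step 3: oscillations inside the cubes.* Fix $j$. By (7), the compact set $\{x\in Q_j\mid\min_iq_i(x)\le0\}$ lies in $\operatorname{int}Q_j$. Choose $\chi_j\in C_c^\infty(\operatorname{int}Q_j)$ with $0\le\chi_j\le1$ and $\chi_j=1$ on this set. Take $A_j>\max_i\max_{Q_j}|q_i|$. By compactness there is $\tau_j>0$ such that, on $Q_j$,
$$q_i\ge\tau_j\quad(i\notin I_j),\qquad q_i+A_j\chi_j\ge\tau_j\quad(i\in I_j).\tag{8}$$

For $\omega_j>0$ put
$$h_j(x)=\frac{A_j}{\omega_j}\,\chi_j(x)\,G_{I_j}(\omega_jx).$$
Since $G_{I_j}$ is bounded, we can take $\omega_j$ so large that $|h_j|\le\eta_j/2$ and
$$\big|\partial_ih_j(x)-A_j\chi_j(x)(\partial_iG_{I_j})(\omega_jx)\big|<\tau_j\qquad\text{for all }x\text{ and }i.\tag{9}$$
Define
$$h=W+\sum_jh_j,\qquad Z=\bigcup_j\{x\in\operatorname{supp}\chi_j\mid\omega_jx\in H_{I_j}\}.$$
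The sum and the union are locally finite. Hence $h$ is Gâteaux differentiable, $Z$ is a relatively closed null set, and (i) holds.

Let $x\in Q_j$. All the $h_l$ with $l\ne j$ vanish near $x$, so $p_i+\partial_ih=q_i+\partial_ih_j$ at $x$. By (8) and (9), this number is positive for every $i\notin I_j$. It is also positive for every $i\in I_j$ such that $(\partial_iG_{I_j})(\omega_jx)\ge1$. By Lemma 4.2, at least one index $i\in I_j$ has this property, and all of them do if $x\in Z$. This proves (ii) and (iii). □

Theorem 1.3 is the case $\Omega=\mathbb R^n$, $M=\rho=1$ of the next result.

**Theorem 4.4.** *Let $n\ge2$, let $\Omega\subset\mathbb R^n$ be open, and let $M$ and $\rho>0$ be continuous functions on $\Omega$. There is a Gâteaux differentiable function $f:\Omega\to\mathbb R$ with $|f|\le\rho$ such that, at every $x\in\Omega$, at least $n-1$ of the numbers $\partial_if(x)$ exceed $M(x)$. Moreover, $f$ is $C^\infty$ outside a relatively closed null set.*

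*Proof.* For $m=n,n-1,\dots,1$ we construct a Gâteaux differentiable function $f_m$ on $\Omega$ and a relatively closed null set $Z_m$ such that

- $|f_m|\le(n-m)\rho/n$, and $f_m$ is $C^\infty$ on $\Omega\setminus Z_m$;
- all the partial derivatives of $f_m$ exceed $M$ on $Z_m$;
- at each point at most $m$ partial derivatives of $f_m$ fail to exceed $M$.

Start with $f_n=0$ and $Z_n=\emptyset$. Suppose that $f_m$ and $Z_m$ are given, with $m\ge2$. Apply Proposition 4.3 on the open set $\Omega\setminus Z_m$, with $p_i=\partial_if_m-M$ and with the positive continuous tolerance
$$\min\{\rho/n,\ \mathrm d(\cdot,Z_m)^2\},$$
where $\mathrm d(\cdot,\emptyset)=+\infty$. Let $h$ and $Z$ be the resulting function and set, and extend $h$ by zero on $Z_m$.

Since $|h|\le\mathrm d(\cdot,Z_m)^2$, the extension is differentiable with derivative zero at each point of $Z_m$. The set $Z_{m-1}=Z_m\cup Z$ is null and relatively closed in $\Omega$. Thus $f_{m-1}=f_m+h$ and $Z_{m-1}$ have the three properties. Finally take $f=f_1$. □

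### 4.3. Consequences for vector problems

*Proof of Theorem 1.2.* By Corollary 3.2, it remains to treat the case $\dim X>k$. Put $n=k+1$ and choose linearly independent unit vectors $u_1,\dots,u_n\in X$. By the Hahn–Banach theorem there is a bounded linear map $T:X\to\mathbb R^n$ sending them to the canonical basis. With $f$ as in Theorem 1.3, put
$$F(x)=f(Tx)\,e .$$
This map is bounded and Gâteaux differentiable. We have $(\inf f)e\in\mathrm{INF}_w(F)$, so a.w.p. sequences exist. Also $F_\lambda=f\circ T$ for all $\lambda\in\Lambda$.

Let $b_1,\dots,b_k\in X$. For each $j$, at most one index $i$ satisfies $\partial_if(Tb_j)\le1$. Since $k<n$, there is an index $i$ with $\partial_if(Tb_j)>1$ for all $j$. Every convex combination of the $F'_{\lambda_j}(b_j)$ then takes a value greater than $1$ at $u_i$. Hence $\sigma_F(b_1,\dots,b_k)\ge1$, and (b) fails. □

The same behavior occurs arbitrarily close to any continuous vector problem.

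**Theorem 4.5.** *Let $n\ge2$, let $F:\mathbb R^n\to Y$ be continuous, and let $\varepsilon,K>0$. There is a Gâteaux differentiable map $G:\mathbb R^n\to Y$, of class $C^\infty$ outside a closed null set, such that*
$$\sup_{x}\|F(x)-G(x)\|\le\varepsilon,\qquad\sigma_G(b_1,\dots,b_{n-1})\ge K\quad\text{for all }b_1,\dots,b_{n-1}\in\mathbb R^n .$$

*Proof.* A partition of unity gives a $C^\infty$ map $\tilde F$ with $\|F-\tilde F\|\le\varepsilon/2$ everywhere. Apply Theorem 4.4 on $\mathbb R^n$ with
$$\rho=\frac{\varepsilon}{2\|e\|},\qquad M(x)=K+\max_i\|\partial_i\tilde F(x)\|,$$
and put $G=\tilde F+fe$. By (1), $\partial_iG_\lambda(x)>K$ for all $\lambda\in\Lambda$ whenever $\partial_if(x)>M(x)$. As in the preceding proof, any $n-1$ points share such an index $i$. □

In the reflexive part of Theorem 3.1, the number of points may be unbounded even for a single map.

**Corollary 4.6.** *Let $X$ be an infinite-dimensional Hilbert space. There is a bounded Gâteaux differentiable map $F:X\to Y$ with $\mathrm{INF}_w(F)\ne\emptyset$ such that $\inf_{X^k}\sigma_F>0$ for every $k$.*

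*Proof.* For each $k\ge1$ take a function on $\mathbb R^{k+1}$ given by Theorem 4.4 with $M=\rho=1$. After a translation and a dilation, it is $C^\infty$ near the unit ball. Multiplying by a small positive constant, we get a function $\varphi_k$ with the following properties: $|\varphi_k|\le2^{-k}$; $\|\varphi_k'\|\le2^{-k}$ on the unit ball; and at each point at least $k$ partial derivatives exceed some fixed $\delta_k>0$.

Split an orthonormal sequence of $X$ into blocks of sizes $2,3,\dots$, and let $T_k:X\to\mathbb R^{k+1}$ be the corresponding coordinate maps. Put
$$F(x)=\sum_{k\ge1}\varphi_k(T_kx)\,e .$$
For each $x$ we have $\|T_kx\|\to0$. So, on the ball of radius $1/2$ about $x$, all but finitely many terms are smooth, and their derivatives have summable bounds. Hence $F$ is Gâteaux differentiable. Its range is a bounded subset of $\mathbb Re$, so $\mathrm{INF}_w(F)\ne\emptyset$.

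Derivatives of $F$ along the vectors of the $k$-th block involve only $\varphi_k$. The common index argument gives $\sigma_F\ge\delta_k$ on $X^k$. □

**Remark 4.7.** The function of Theorem 1.3 is bounded and satisfies the Palais–Smale condition vacuously, but it has no minimizer. Its derivatives have right inverses of norm less than one, and yet it is not onto. So continuity cannot be dropped from Ekeland's inverse function theorem [8] either.

**Remark 4.8.** Let $S$ be a nonempty closed proper subset of $\mathbb R^n$, $n\ge2$. Apply Theorem 4.4 on $\mathbb R^n\setminus S$ with $M=1$ and $\rho=\min\{1,\mathrm d(\cdot,S)^2\}$, and extend the function by zero. Its gradient vanishes on $S$ and has norm greater than one at every other point. The range of the gradient is thus disconnected, which is impossible for Fréchet differentiable functions by Malý's theorem [13].

**Remark 4.9.** Theorem 3.6 of [2] obtains the inequality $F(b_\nu)\le_CF(a_\nu)$ with a single sequence, for "correct" a.w.p. sequences and under positive weak lower semicontinuity. Theorem 3.1 above needs neither hypothesis, but it uses several points, each with its own multiplier. We do not know whether a common multiplier can always be chosen. We have proved that the number $n-d+1$ in Theorem 3.1 is optimal for $d=1$, and this is trivial for $d=n$. We make no claim of optimality for $1<d<n$.
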